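# A Dimension Threshold for Convex Support Estimation with a Fixed Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which kernel methods can learn the support of every probability distribution when the kernel does not change with the sample. The spectral estimators of De Vito, Rosasco and Toigo accept a point when its vector of similarities to the data lies *outside* an ellipsoid. Parzen windows and the one-class SVM accept it when this vector lies *inside* a convex set. Call an estimator consistent if it converges to the support in Hausdorff distance and its false alarm probability vanishes. We prove that, on a compact metric space, some continuous kernel admits a universally consistent convex estimator if and only if the space has topological dimension at most one. In dimension two or more, every continuous kernel has a *phantom*: a point outside some finite data set whose similarity vector is a convex combination of those of the data. In dimension at most one, we construct a normalized, completely regular kernel for which the hard-margin one-class SVM is universally consistent.

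## 1 Introduction

This paper is about the shape of the decision rules used to estimate the support $X_\rho$ of a distribution $\rho$ from an i.i.d. sample $x_1,\dots,x_n$. Most kernel methods for this task see a test point $x$ through the vector
$$\mathbf k_x=(K(x_1,x),\dots,K(x_n,x)),$$
and accept $x$ when $\mathbf k_x$ falls in a region $\Omega_n\subset\mathbb R^n$ computed from the data. The region is a half-space for Parzen windows [3] and for the one-class SVM [15]. It is a slab for the surface modeling method of [14]. Consistency results for such estimators typically assume a density and let the bandwidth tend to zero [3, 16].

De Vito, Rosasco and Toigo [4, 5] showed that a single kernel can serve for all distributions. They call a reproducing kernel Hilbert space *completely regular* if, for each closed set and each point outside it, it contains a function vanishing on the set but not at the point. The Laplacian kernel has this property on every $\mathbb R^d$. With such kernels their estimator
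$$X_n=\{x \mid \mathbf k_x^\top(\mathbf K_n+n\lambda_n I)^{-1}\mathbf k_x\ge 1-\tau_n\},\tag{1}$$
where $\mathbf K_n$ is the kernel matrix, recovers any support. They compare it experimentally with Parzen windows and the one-class SVM.

The region in (1) is the complement of a convex set, and we ask whether this is necessary. *Is there a class of kernels that does for the one-class SVM, or for any convex rule, what completely regular kernels do for spectral estimators?* The failure of familiar kernels does not settle the question, since a kernel may be non-stationary, very rough, or built from an arbitrary continuous feature map. For continuous kernels on a compact metric space $X$, we show that the answer depends only on the topological dimension of $X$.

- If $\dim X\ge2$, no kernel works. There is always a finite set $C$ and a point outside it which is accepted by every convex rule that is trained on $C$ and accepts $C$.
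- If $\dim X\le1$, there is a completely regular kernel with $K(x,x)=1$ for which the hard-margin one-class SVM learns every support. This covers graphs, the Sierpiński carpet and the Menger sponge.

We also show that failure is typical. On a cube of dimension at least two, with any continuous, positive valued, strictly positive definite kernel, the hard-margin one-class SVM fails for an open dense set of supports.

The proofs use potential theory [7], whose analogy with SVMs is described in [8]. The closest dimension bound we know concerns Kigami's resistance forms [10]. Sasaya [13] proves that if a complete resistance metric has finite Ahlfors regular conformal dimension, then that dimension is less than two. Our obstruction holds for arbitrary continuous kernels, with no Markov or doubling structure.

Section 2 introduces phantoms and states the geometric results. Section 3 describes convex estimators, and Section 4 gives the consistency results. Section 5 contains examples. All proofs are in the supplementary material.

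## 2 Phantom points of a reproducing kernel

Throughout, $(X,d)$ is a nonempty compact metric space and $\dim$ is the covering dimension, possibly infinite. A *kernel* is a continuous, real, symmetric, positive semidefinite function $K$ on $X\times X$. We write $\mathcal H$ for its reproducing kernel Hilbert space [1], $K_x=K(\cdot,x)$, and $d_K(x,y)=\|K_x-K_y\|$. For a finite set $D$, $P_D$ is the orthogonal projection onto the span of $\{K_y\mid y\in D\}$.

**Definition 1.** Let $C\subset X$ be finite. A point $x\notin C$ is a *phantom* of $C$ if there is a probability vector $p$ on $C$ such that
$$K(x,y)=\sum_{z\in C}p(z)K(z,y)\qquad\forall y\in C.$$

Seen from $C$, a phantom looks exactly like a mixture of points of $C$.

**Theorem 1.** *If $\dim X\ge2$, then for every kernel on $X$ some finite set has a phantom.*

The main step uses nonnegative least squares in $\mathcal H$.

**Definition 2.** A *positive fit* of $x$ on a nonempty finite set $S$ is a minimizer of $\|K_x-\sum_{z\in S}p(z)K_z\|$ over $p\in[0,\infty)^S$. Its *mass* is $\sum_z p(z)$.

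Positive fits exist, since finitely generated cones are closed. They form a convex set, and they are the vectors $p\ge0$ satisfying
$$\sum_{z\in S}p(z)K(z,y)\ge K(x,y)\quad\forall y\in S,\qquad\text{with equality if }p(y)>0.\tag{2}$$
In particular, if $x\notin S$ has a positive fit of mass one, then $x$ is a phantom of $\{z\mid p(z)>0\}$.

**Proposition 1.** *Assume that $K>0$ and that $K_x\ne K_y$ for $x\ne y$. If for every nonempty finite $S$ every point $x\notin S$ has a positive fit on $S$ of mass at most one, then $\dim X\le1$.*

When $K$ is strictly positive definite and $D$ is finite, let $f_D$ be the unique combination of $\{K_y\mid y\in D\}$ that equals one on $D$, with $f_\emptyset=0$.

**Corollary 1.** *Assume that $K>0$ is strictly positive definite. If $f_D\le1$ on $X$ for every finite $D$, then $\dim X\le1$.*

This hypothesis is a form of Frostman's maximum principle. It holds exactly when all the $f_D$ have nonnegative coefficients, because the coefficient of $K_x$ in $f_{D\cup\{x\}}$ is $(1-f_D(x))/\|(I-P_D)K_x\|^2$. For $K=e^{-d}$ this is a condition considered by Meckes [12, Lemma 2.8], whose examples are subsets of the line and ultrametric spaces.

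In dimension at most one, a strict maximum principle can be achieved within the standing assumptions of [4].

**Theorem 2.** *If $\dim X\le1$, there is a completely regular kernel on $X$ with $K(x,x)=1$ and $1\in\mathcal H$ that has the following property. For each nonempty closed set $C$ there is a continuous function $w_C\ge0$, vanishing exactly on $C$, such that*
$$u\le 1-w_C\quad\text{on }X\tag{3}$$
*for every finite sum $u=\sum_i\alpha_iK_{y_i}$ with $y_i\in C$, $\alpha_i>0$ and $u(y_i)\le1$ for all $i$.*

## 3 Convex Algorithms for Learning the Support

We first describe the general class of estimators and then its best known member. The Hausdorff distance is denoted by $d_H$.

### 3.1 Convex Acceptance Regions

**Definition 3.** An estimator is *convex* for the kernel $K$ if $X_n=\{x\mid \mathbf k_x\in\Omega_n\}$, where $\Omega_n\subset\mathbb R^n$ is a convex Borel set depending on the sample in any way. It is *consistent* for $\rho$ if, almost surely,
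$$d_H(X_n,X_\rho)\to0\qquad\text{and}\qquad\rho(X_n)\to1 .$$

Every rule $\sum_i\alpha_iK(x_i,x)\ge t$ is convex, however the real numbers $\alpha_i$ and $t$ are chosen. This includes Parzen windows and the one-class SVM with any margin parameter and offset. Intersections of any number of such rules are also convex.

**Proposition 2.** *A kernel admits a convex estimator that is consistent for every finitely supported distribution if and only if no finite set has a phantom.*

### 3.2 The Hard-Margin One-Class SVM

Suppose that $\mathcal H$ contains a strictly positive function. For a nonempty closed set $C$, let
$$s_C=\operatorname{argmin}\{\|f\|\mid f\in\mathcal H,\ f\ge1\text{ on }C\}.$$
If $C$ is finite, the optimality conditions give $s_C=\sum_{y\in C}\alpha_yK_y$ with $\alpha_y\ge0$, and $s_C(y)=1$ whenever $\alpha_y>0$. Writing $s_n=s_{\{x_1,\dots,x_n\}}$, the hard-margin one-class SVM with offset $\tau_n$ is
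$$X_n=\{x\mid s_n(x)\ge1-\tau_n\}.\tag{4}$$

## 4 Theoretical Analysis: The Dimension Threshold

The results above combine into a characterization.

**Theorem 3.** *For a compact metric space $X$, the following are equivalent.*

1. *$\dim X\le1$.*
2. *There is a completely regular kernel with $K(x,x)=1$ for which (4), with $\tau_n=\log n/\sqrt n$, is consistent for every Borel probability measure on $X$.*
3. *There are a kernel and a convex estimator that is consistent for every finitely supported probability measure on $X$.*

Three remarks are in order. First, convexity is the source of the obstruction. With the Laplacian kernel and the parameter choices of [5], the estimator (1) contains the sample and converges in Hausdorff distance on any compact subset of $\mathbb R^d$. It is therefore consistent, in our sense, for all finitely supported distributions in every dimension. Second, the kernel must be fixed: the theorem says nothing against shrinking bandwidths. Third, the implication from 3 to 1 uses the requirement $\rho(X_n)\to1$. For the estimator (4), the next result drops this requirement and goes beyond finite supports.

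**Theorem 4.** *Assume that every nonempty open subset of $X$ has dimension at least two. Let $K$ be strictly positive definite, and let $\mathcal H$ contain a strictly positive function. Then*
$$\mathcal B=\{C\mid s_C(x)>1\text{ for some }x\notin C\}$$
*is open and dense among the nonempty closed subsets of $X$, for the distance $d_H$. If $X_\rho\in\mathcal B$, then almost surely no sequence of offsets makes (4) converge to $X_\rho$ in Hausdorff distance.*

On $[0,1]^d$ with $d\ge2$, finite unions of small closed balls are dense among closed sets. Hence $\mathcal B$ contains supports of distributions that have a density.

## 5 Examples

We illustrate the results with the two completely regular kernels of [4], scaled to unit width.

For $e^{-|x-y|}$ on the line, a positive combination of kernel sections is strictly convex between consecutive centers and decays beyond the extreme ones. So it attains its maximum only at centers, and $\{s_C\ge1\}=C$ for every finite $C$.

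For $e^{-\|x-y\|}$ in the plane, take an equilateral triangle of side $s$. The positive fit of its center on the vertices has mass
$$\frac{3e^{-s/\sqrt3}}{1+2e^{-s}} .$$
This exceeds one for small $s$ and tends to zero as $s\to\infty$. So the center is a phantom for some $s$.

For $e^{-\|x-y\|_1}$ in the plane, take $C=\{(s,0),(-s,0),(0,s)\}$ with $s=\log2$. The origin has similarity $\frac12=\frac13(1+\frac14+\frac14)$ to each point of $C$, so it is a phantom. These four points lie on a T-shaped tree, on which the $\ell_1$ distance is the path length. Thus the obvious kernel can fail already in dimension one, and Theorem 2 needs a different construction.

## 6 Conclusions

With a fixed continuous kernel on a compact metric space, convex acceptance regions can learn every support exactly when the space has dimension at most one. From dimension two on, a universally consistent rule based on $\mathbf k_x$ must use non-convex regions, as the spectral estimators do. Our kernel in dimension one is an infinite series, and we have not studied how to evaluate it efficiently. We also leave open whether quadratic forms of bounded rank in $\mathbf k_x$ suffice in higher dimension.

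---

# Supplementary Material

## A Facts from dimension theory

We use the following results for a compact metric space $Y$, together with the fact that subspaces do not have larger dimension.

- **(D1)** If $Y$ is a countable union of closed sets of dimension at most one, then $\dim Y\le1$ [9, Ch. III].
- **(D2)** $\dim Y\le1$ if and only if every continuous map from a closed subset of $Y$ to the circle extends continuously to $Y$ [9, Ch. VI].
- **(D3)** (Szpilrajn) If the two-dimensional Hausdorff measure of $Y$ is zero, then $\dim Y\le1$ [9, Ch. VII].
- **(D4)** (Alexandrov) Suppose that for each $\varepsilon>0$ there is a continuous map from $Y$ to a compact metric space of dimension at most one, with fibers of diameter less than $\varepsilon$. Then $\dim Y\le1$ [6, §1.10].
- **(D5)** (Luukkainen [11]) $Y$ has a compatible metric whose Assouad dimension equals $\dim Y$. So if $\dim Y\le1$, there are a compatible metric and a constant $\Lambda$ such that, for $0<r\le R$, any $r$-separated subset of a ball of radius $R$ has at most $\Lambda(R/r)^{3/2}$ points.

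The next lemma is the classical argument producing Cantor manifolds [9, Ch. VI]. We repeat it to cover infinite dimensional spaces.

**Lemma 1.** *If $\dim X\ge2$, there is a compact $Y\subset X$ with $\dim Y\ge2$ such that $Y$ and all the sets $Y\setminus\{x\}$ are connected.*

*Proof.* By (D2) there are a closed set $A$ and a map $\varphi:A\to S^1$ that does not extend to $X$. Consider the closed sets $Y$ such that $\varphi$ does not extend to $A\cup Y$. A map from a closed set to $S^1$ extends to a neighborhood. So, by compactness, this family is stable under intersections of chains, and it has a minimal element $Y$.

If $\dim Y\le1$, then $\varphi|_{A\cap Y}$ would extend to $Y$, and hence $\varphi$ to $A\cup Y$. Therefore $\dim Y\ge2$.

Suppose that $Y$ or some $Y\setminus\{x\}$ is disconnected. Then $Y=Y_1\cup Y_2$, with proper closed subsets $Y_i$ sharing at most one point. By minimality, $\varphi$ has extensions $\varphi_i$ to $A\cup Y_i$. Multiplying $\varphi_2$ by $e^{ih}$, with $h$ real, continuous and zero on $A$, we can make the two extensions agree at the common point. They then glue to an extension on $A\cup Y$, a contradiction. ∎

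## B Proofs of Proposition 1 and Corollary 1

We use positive fits as the transition probabilities of a random walk. The argument is a discrete relative of Lévy's theorem that a planar Brownian path has zero area.

**Proof of Proposition 1.** Let $M=\max K$. Fix a nonempty finite set $A\subset X$ and define
$$\Phi=(K_a)_{a\in A}:X\to\mathbb R^A,\qquad L_a=\{x\mid K(a,x)\ge K(x,x)\}.$$
We show that $\dim\Phi(X)\le1$.

*Step 1: the sets $L_a$.* For $x\neq a$, the only positive fit of $a$ on $\{x\}$ is $K(a,x)/K(x,x)$. The hypothesis therefore gives $K(a,x)=K(x,x)$ on $L_a$.

Suppose that $K_a$ takes the same value $\gamma$ at distinct points $x,y\in L_a$. Then $K(x,x)=K(y,y)=\gamma$. Since $d_K(x,y)>0$, we have $0<K(x,y)<\gamma$. Hence $a\notin\{x,y\}$, and $K_x,K_y$ are linearly independent. By (2), the unique positive fit of $a$ on $\{x,y\}$ has both entries equal to $\gamma/(\gamma+K(x,y))$. Its mass exceeds one, a contradiction.

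So the $a$-th coordinate embeds the compact set $\Phi(L_a)$ in $\mathbb R$, and $\dim\Phi(L_a)\le1$.

*Step 2: a random walk.* By continuity, each point outside $\bigcup_aL_a$ is the center of a closed ball $B$ for which there is $\eta>0$ with
$$K(x,y)\ge K(a,y)+\eta\qquad\forall x,y\in B,\ a\in A.\tag{5}$$
In particular $B\cap A=\emptyset$. Let $D\subset B$ be a nonempty finite set with $|\Phi(x)-\Phi(y)|\ge\varepsilon$ for distinct $x,y\in D$.

For each $x\in D$ choose a positive fit $p(x,\cdot)$ on $(D\cup A)\setminus\{x\}$ of mass at most one. Let $\delta(x)$ be the squared norm of its residual. By minimality,
$$\delta(x)\le d_K(x,z)^2\qquad\forall z\in D\setminus\{x\}.\tag{6}$$
By (2) the residual is orthogonal to $\sum_zp(x,z)K_z$, so $\delta(x)=K(x,x)-\sum_zp(x,z)K(z,x)$. Together with (2), this gives
$$\sum_zp(x,z)K(z,y)\ge K(x,y)-\delta(x)\mathbf 1_{\{y=x\}}\qquad\forall y\in D\cup A.\tag{7}$$

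Let $(Z_t)_{t\ge0}$ be the Markov chain that starts at a fixed point $z_0\in D$ and moves from $x\in D$ to $z$ with probability $p(x,z)$. With the remaining probability it moves to an extra state $\dagger$, where we set $K(\dagger,\cdot)=0$. The states in $A\cup\{\dagger\}$ are absorbing. Let $N_y$ be the number of visits to $y\in D$, and let $N=\sum_{y\in D}N_y$.

*Step 3: the walk is short.* For $a\in A$, (7) shows that $U_t=K(Z_t,a)$ is a submartingale with values in $[0,M]$. Hence
$$\mathbb E(U_{t+1}-U_t)^2=\mathbb EU_{t+1}^2-\mathbb EU_t^2-2\,\mathbb E[U_t(U_{t+1}-U_t)]\le\mathbb EU_{t+1}^2-\mathbb EU_t^2 .$$
Summing over $t$ and $a$ gives $\sum_t\mathbb E|\Phi(Z_{t+1})-\Phi(Z_t)|^2\le|A|M^2$. The chain makes $N-1$ steps within $D$. Each goes to a different point, and so moves $\Phi$ by at least $\varepsilon$. Thus
$$\mathbb EN\le1+|A|M^2\varepsilon^{-2}.\tag{8}$$
In particular the chain is absorbed almost surely.

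*Step 4: most points are visited often.* For $y\in D$, summing (7) along the chain gives
$$\mathbb EK(Z_t,y)\ge K(z_0,y)-\delta(y)\,\mathbb EN_y .$$
As $t\to\infty$, the left side tends to a limit that is at most $\max_{a\in A}K(a,y)$. By (5), $\delta(y)\,\mathbb EN_y\ge\eta$.

Fix $r>0$. If $y$ is within $d_K$-distance $r$ of another point of $D$, then (6) gives $\mathbb EN_y\ge\eta/r^2$. The remaining points of $D$ are $r$-separated for $d_K$. By compactness, their number is at most some $n(r)$ independent of $D$. Now (8) yields
$$|D|\le n(r)+\frac{r^2}{\eta}\left(1+|A|M^2\varepsilon^{-2}\right).$$
Take $D$ maximal, let $\varepsilon\to0$, and then let $r\to0$. We find that $\Phi(B)$ is covered by $o(\varepsilon^{-2})$ balls of radius $\varepsilon$. Its two-dimensional Hausdorff measure is zero, so $\dim\Phi(B)\le1$ by (D3).

*Step 5: conclusion.* The sets $L_a$ and countably many of the balls $B$ cover $X$. By (D1), $\dim\Phi(X)\le1$.

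If $x\ne y$, then $K_x$ or $K_y$ takes different values at $x$ and $y$, because $d_K(x,y)>0$. So the compact set $\{(x,y)\mid d(x,y)\ge\varepsilon\}$ is covered by the open sets $\{(x,y)\mid K_a(x)\ne K_a(y)\}$, $a\in X$. A finite subcover provides a set $A$ for which the fibers of $\Phi$ have diameter less than $\varepsilon$. By (D4), $\dim X\le1$. ∎

**Proof of Corollary 1.** We use the standard reciprocity argument of potential theory. Let $p\neq0$ be a positive fit of $x$, let $D=\{z\mid p(z)>0\}$, and write $f_D=\sum_{y\in D}\beta_yK_y$. By the equalities in (2),
$$\sum_zp(z)=\sum_zp(z)f_D(z)=\sum_{y\in D}\beta_y\sum_zp(z)K(z,y)=f_D(x)\le1 .$$
So Proposition 1 applies. ∎

## C Proof of Theorem 1

Suppose that there are no phantoms. Then $K_x\ne K_y$ for $x\ne y$, since otherwise $x$ is a phantom of $\{y\}$. In particular $K(x,x)=0$ for at most one point.

The other points are covered by countably many closed balls $B$ with $K>0$ on $B\times B$. By (D1), one of these balls has dimension at least two. Take $Y$ inside it as in Lemma 1, so that $0<\kappa\le K\le M$ on $Y\times Y$ for some constants $\kappa,M$. By the equality in (2), all positive fits among points of $Y$ have mass at most $M/\kappa$.

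Fix $x\in Y$ and $n\ge1$. For a tuple $(z_1,\dots,z_n)\in(Y\setminus\{x\})^n$, with repetitions allowed, consider the positive fits $p\in[0,\infty)^n$ of $x$. They form a nonempty convex set, and none has mass one. So either all have mass less than one, or all have mass greater than one.

This splits the tuples into two classes. Both are relatively closed, because the fits are bounded, conditions (2) pass to the limit, and mass one is excluded. Since $(Y\setminus\{x\})^n$ is connected, only one class occurs. The constant tuple $(z,\dots,z)$ has mass $K(x,z)/K(z,z)$. Hence each $x\in Y$ satisfies one of the following:

- (a) all positive fits of $x$ on finite subsets of $Y\setminus\{x\}$ have mass less than one;
- (b) $K(x,z)>K(z,z)$ for all $z\in Y\setminus\{x\}$.

In case (b), the Cauchy–Schwarz inequality gives $K(x,x)>K(z,z)$ for all $z\neq x$. So at most one point satisfies (b). On the other hand, for a fixed $z\neq x$ the inequality $K(x,z)>K(z,z)$ persists near $x$ and excludes (a) there. So the set of points satisfying (b) is open in $Y$. As $Y$ has no isolated points, this set is empty.

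Thus (a) holds throughout $Y$. Proposition 1, applied to the restriction of $K$ to $Y$, gives $\dim Y\le1$, a contradiction. ∎

## D Proof of Theorem 2

We define an energy on a sequence of nets, in the manner of discrete Besov norms [2] and resistance forms [10]. Its Green functions need not have a constant diagonal. We obtain $K$ by adding infinitely many of them, chosen so that they obey a common maximum principle and their diagonals sum to one.

### D.1 An energy form

Use the metric of (D5), scaled to have diameter at most one. The constants $c,c_1,c_2,\dots$ depend only on $\Lambda$. Let $V_0\subset V_1\subset\cdots$ be such that $V_n$ is a maximal $2^{-n}$-separated set. Put
$$E_n=\{(p,q)\in V_{n+1}^2\mid d(p,q)\le3\cdot2^{-n}\},\qquad\mathcal E(f)=\sum_{n\ge0}2^{n/4}\sum_{(p,q)\in E_n}(f(p)-f(q))^2 .$$
Let $\mathcal F$ be the space of continuous functions with $\mathcal E(f)<\infty$. For $0<r\le1$, let $\phi_{x,r}=(1-d(\cdot,x)/r)_+$.

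**Lemma 2.** *For all $f\in\mathcal F$, $x,y\in X$ and $0<r\le1$,*
$$|f(x)-f(y)|^2\le c_1\,d(x,y)^{1/4}\,\mathcal E(f),\qquad\mathcal E(\phi_{x,r})\le c_2\,r^{-1/4}.$$

*Proof.* Let $2^{-n-1}<d(x,y)\le2^{-n}$. Choose $x^k,y^k\in V_k$ within $2^{-k}$ of $x$ and $y$ respectively. Then $(x^n,y^n)\in E_n$, and the pairs $(x^k,x^{k+1})$ and $(y^k,y^{k+1})$ lie in $E_k$. Across a pair in $E_k$, the function $f$ changes by at most $2^{-k/8}\mathcal E(f)^{1/2}$. Summing over $k\ge n$ and using the continuity of $f$ gives the first bound.

A pair in $E_n$ contributes to $\mathcal E(\phi_{x,r})$ only if one of its points is within $r$ of $x$. By (D5), there are at most $c\max(1,2^nr)^{3/2}$ such pairs. Each squared difference is at most $\min(1,9(2^nr)^{-2})$. So the $n$-th term is at most a constant times
$$r^{-1/4}\min\left((2^nr)^{1/4},(2^nr)^{-1/4}\right),$$
and summing over $n$ gives the second bound. ∎

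Fix a probability measure $\pi$ with support $X$. For a finite measure $m\ge\pi$, let
$$\mathcal E_m(f)=\mathcal E(f)+\int f^2\,dm,$$
and write $\mathcal E_m(f,g)$ for the associated bilinear form. By Lemma 2, $\|f\|_\infty^2\le c\,\mathcal E_m(f)$. With Fatou's lemma, this shows that $(\mathcal F,\mathcal E_m)$ is a reproducing kernel Hilbert space. Its kernel $G^m$ is continuous, again by Lemma 2, and
$$G^m(x,x)=\sup_{f\ne0}\frac{f(x)^2}{\mathcal E_m(f)}.\tag{9}$$
Moreover $G^m\ge0$. Indeed, $G^m_x$ is the unique minimizer of $\mathcal E_m(f)-2f(x)$, and replacing $f$ by $|f|$ does not increase this quantity.

### D.2 A common maximum principle

For a nonempty closed set $C$, let $\mathcal F_C=\{\phi\in\mathcal F\mid\phi=0\text{ on }C\}$. Define the convex cone
$$\mathcal S_C=\{u\in\mathcal F\mid\mathcal E_\pi(u,\phi)\le0\text{ for all }\phi\in\mathcal F_C\text{ with }\phi\ge0\}.$$

**Lemma 3.** *We have $G^m_y\in\mathcal S_C$ for all $y\in C$ and $m\ge\pi$. Moreover, there is a continuous $w_C\ge0$, vanishing exactly on $C$, such that every $u\in\mathcal S_C$ with $u\le1$ on $C$ satisfies $u\le1-w_C$ on $X$.*

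*Proof.* For $\phi\in\mathcal F_C$ with $\phi\ge0$ and $y\in C$,
$$\mathcal E_\pi(G^m_y,\phi)=\phi(y)-\int G^m_y\,\phi\,d(m-\pi)\le0 .$$

Define $w_C\in\mathcal F_C$ by $\mathcal E_\pi(w_C,\phi)=\int\phi\,d\pi$ for all $\phi\in\mathcal F_C$. If $\Gamma$ is the reproducing kernel of $(\mathcal F_C,\mathcal E_\pi)$, then $w_C(x)=\int\Gamma_x\,d\pi$. As above, $\Gamma_x\ge0$. For $x\notin C$ we have $\phi_{x,r}\in\mathcal F_C$ for small $r$, so $\Gamma_x\ne0$. Since $\pi$ has full support, $w_C(x)>0$.

Given $u$ as in the statement, put $v=u-1+w_C$. Then $v_+\in\mathcal F_C$. The inequality $(a_+-b_+)^2\le(a-b)(a_+-b_+)$ gives
$$\mathcal E_\pi(v_+)\le\mathcal E_\pi(v,v_+)=\mathcal E_\pi(u,v_+)-\int v_+\,d\pi+\int v_+\,d\pi\le0 .$$
Hence $v\le0$. ∎

### D.3 Prescribing the diagonal

**Lemma 4.** *There is $c_0\in(0,1)$ with the following property. For every continuous $h>0$ there are a finite measure $m\ge\pi$ and $b>0$ such that*
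$$c_0\,h(x)\le b\,G^m(x,x)\le h(x)/2\qquad\forall x\in X .$$

*Proof.* Let $r(x)=\varepsilon h(x)^4$. Since $\log h$ is uniformly continuous, we can take $\varepsilon$ so small that $r\le1$ and that $r(x)\le2r(y)$ whenever $d(x,y)\le\max r$. Let $W$ be a maximal set with $d(p,q)\ge\min(r(p),r(q))$ for distinct $p,q\in W$. It is finite. Put
$$m=\pi+\sum_{p\in W}r(p)^{-1/4}\delta_p ,$$
where $\delta_p$ is the unit mass at $p$.

By maximality, each $x$ has a point $p\in W$ with $d(x,p)<r(x)$. By Lemma 2,
$$f(x)^2\le2f(p)^2+2c_1r(x)^{1/4}\mathcal E(f)\le c_3\,r(x)^{1/4}\,\mathcal E_m(f).$$

Conversely, the points $p\in W$ within $r(x)$ of $x$ satisfy $r(p)\ge r(x)/2$. They are thus $r(x)/2$-separated, and there are at most $2^{3/2}\Lambda$ of them. By Lemma 2,
$$\mathcal E_m(\phi_{x,r(x)})\le c_4\,r(x)^{-1/4}.$$

By (9), $c_4^{-1}\varepsilon^{1/4}h(x)\le G^m(x,x)\le c_3\,\varepsilon^{1/4}h(x)$. Take $b=(2c_3\varepsilon^{1/4})^{-1}$ and $c_0=(2c_3c_4)^{-1}$. ∎

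**Proof of Theorem 2.** Let $h_0=1$. Given $h_k$, take $m_k$ and $b_k$ from Lemma 4, and set $h_{k+1}(x)=h_k(x)-b_kG^{m_k}(x,x)$. Each $h_k$ is continuous, and $0<h_k\le(1-c_0)^k$. By the Cauchy–Schwarz inequality, the series
$$K=\sum_{k\ge0}b_k\,G^{m_k}$$
converges uniformly. It defines a kernel with $K(x,x)=1$.

The space $\mathcal H$ contains the space of the first summand [1], which is $\mathcal F$. So it contains the constants and all the functions $\phi_{x,r}$. It therefore separates every closed set, and it is completely regular by [4, Corollary 1].

Let $u=\sum_i\alpha_iK_{y_i}$ be as in the statement, and let $S$ be the set of the points $y_i$. Define $u_j$ by replacing $K$ with its $j$-th partial sum. By Lemma 3, $u_j\in\mathcal S_S\cap\mathcal S_C$. Since all summands are nonnegative, $u_j\le u\le1$ on $S$. Lemma 3 applied to $S$ gives $u_j\le1$ on $X$. Applied to $C$, it then gives $u_j\le1-w_C$. Letting $j\to\infty$ proves (3). ∎

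## E Proofs of the consistency results

**Proof of Proposition 2.** If there are no phantoms, let $\Omega_n$ be the convex hull of $\mathbf k_{x_1},\dots,\mathbf k_{x_n}$. Then $X_n$ is exactly the sample, which almost surely equals a finite support for large $n$.

Conversely, let $x$ be a phantom of $C$ and let $\rho$ be uniform on $C$. Every sample from $C$ satisfies $\mathbf k_x=\sum_{z\in C}p(z)\mathbf k_z$. If $\rho(X_n)\to1$, then eventually $C\subset X_n$, and so $x\in X_n$ by convexity. Thus $d_H(X_n,C)\ge d(x,C)>0$ for large $n$. ∎

**Proof of Theorem 3.** Clearly 2 implies 3. By Proposition 2 and Theorem 1, 3 implies 1.

Assume 1 and take the kernel of Theorem 2. Almost surely the sample lies in $X_\rho$ and converges to it in Hausdorff distance. By (3) and the optimality conditions of Section 3.2, $s_n\le1-w_{X_\rho}$. Hence
$$\{x_1,\dots,x_n\}\subset X_n\subset\{x\mid w_{X_\rho}(x)\le\tau_n\}.$$
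By compactness, the sets on the right also converge to $X_\rho$. So $d_H(X_n,X_\rho)\to0$.

Let $\mu=\int K_x\,d\rho(x)$ and $\mu_n=\frac1n\sum_iK_{x_i}$. We have $s_n\le1$ on $X$, $s_n(x_i)=1$ for all $i$, and $\|s_n\|\le\|1\|$. Markov's inequality gives
$$\rho(X\setminus X_n)\le\frac1{\tau_n}\int(1-s_n)\,d\rho=\frac{\langle s_n,\mu_n-\mu\rangle}{\tau_n}\le\frac{\|1\|\,\|\mu_n-\mu\|}{\tau_n}.$$
Hoeffding's inequality in Hilbert space [17] gives $\mathbb P(\|\mu_n-\mu\|\ge t)\le2e^{-nt^2/8}$. By the Borel–Cantelli lemma, almost surely $\|\mu_n-\mu\|\le4\sqrt{\log n/n}$ for large $n$. Therefore $\rho(X_n)\to1$. ∎

**Proof of Theorem 4.**

*Openness.* Let $q_C$ be the point of least norm in the closed convex hull of $\{K_y\mid y\in C\}$. It is nonzero because $\mathcal H$ contains a strictly positive function. We have $\langle q_C,K_y\rangle\ge\|q_C\|^2$ for $y\in C$. Also, every $f$ with $f\ge1$ on $C$ satisfies $\langle f,q_C\rangle\ge1$. Hence $s_C=q_C/\|q_C\|^2$.

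The closed convex hull depends continuously on $C$ in Hausdorff distance, and so does its point of least norm. Thus $C\mapsto s_C$ is continuous for the norm of $\mathcal H$, and hence for the uniform norm. It follows that $\mathcal B$ is open.

*Density.* Suppose that a nonempty open family $\mathcal U$ of closed sets misses $\mathcal B$. The space $X$ has no isolated points. So each finite $C\in\mathcal U$ satisfies $s_C\le1$ on all of $X$, and therefore $s_C=f_C$.

Take a finite $C_0\in\mathcal U$ and a point $y_0\in C_0$ whose coefficient in $s_{C_0}$ is positive. Put
$$C_1=C_0\setminus\{y_0\},\qquad w=1-f_{C_1},\qquad R(x,y)=\langle(I-P_{C_1})K_x,K_y\rangle .$$
For a finite set $D$ disjoint from $C_1$, we have
$$f_{C_1\cup D}=f_{C_1}+\sum_{z\in D}\beta_zR(\cdot,z),\tag{10}$$
where $\beta_z$ is the coefficient of $K_z$ in $f_{C_1\cup D}$. Indeed, the two sides differ by a combination of $\{K_y\mid y\in C_1\}$ that vanishes on $C_1$. Taking $D=\{y_0\}$ and evaluating at $y_0$ gives $w(y_0)>0$.

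Choose a closed ball $B$ around $y_0$, disjoint from $C_1$, so small that:

- $w>0$ on $B$ and $R>0$ on $B\times B$;
- $C_1\cup D\in\mathcal U$ for every nonempty finite $D\subset B$.

On $B$, the kernel $\widetilde K(x,y)=R(x,y)/(w(x)w(y))$ is positive valued and strictly positive definite. By (10), the function $(f_{C_1\cup D}-f_{C_1})/w$ is a combination of $\{\widetilde K_z\mid z\in D\}$. It equals one on $D$, and it is at most one on $B$ because $f_{C_1\cup D}\le1$. Corollary 1 applied to $\widetilde K$ gives $\dim B\le1$, contrary to the assumption on $X$.

*Inconsistency.* Let $C=X_\rho\in\mathcal B$, with $s_C(x)>1$ and $x\notin C$. Almost surely the sample converges to $C$, so $s_n\to s_C$ uniformly. Since $s_C$ has minimal norm, there is $y\in C$ with $s_C(y)=1$.

If $d_H(X_n,C)\to0$, there are points $y_n\in X_n$ converging to $y$. Then $\limsup_n(1-\tau_n)\le\lim_n s_n(y_n)=1$. Hence $x\in X_n$ for all large $n$, which contradicts $d_H(X_n,C)\to0$. ∎
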